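# Uniqueness and Equivalence over Unconstrained Domains for Probabilistic Description Logics and Two-Variable Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that one can decide whether a query in a probabilistic description logic has the same value at every domain size, and whether two queries agree at every domain size. Both problems are **EXP**-complete for logics with Boolean operators, quantification, nominals, inverse roles and role hierarchies. For two-variable first-order logic, equality of weighted model counts at all domain sizes is **C₌EXP**-complete. These results follow from an independence theorem for the partition functions of weighted graphs on cliques, which is proved by $p$-adic methods.

## 1 Introduction

We study how probabilistic inferences depend on the number of individuals. Our starting point is the logic CR$\mathcal{ALC}$ of Cozman and Polastro [7], where a terminology and a domain size $N$ together specify a Bayesian network. They showed that inference is **PEXP**-complete when $N$ is given in binary. They also noted that a query may have no unique value when $N$ is unconstrained, and left the complexity of reasoning in that setting open. This is the usual setting for an ontology, whose author seldom knows the size of the domain.

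Uniqueness can depend on the numbers in a terminology as well as on its structure. Take

$P(\text{Expert})=1/2$, $\;P(\text{knows})=1/2$, $\;P(\text{citedBy})=1/4$,
Insider $\equiv\exists$knows.Expert, $\;$ Cited $\equiv\exists$citedBy.$\top$,
OneOf $\equiv$ (Insider $\sqcap\,\neg$Cited) $\sqcup$ (Cited $\sqcap\,\neg$Insider).

The assertions Insider$(a)$ and Cited$(a)$ are independent, and each has probability $1-(3/4)^N$. So $P(\text{Insider}(a)|\text{OneOf}(a))=1/2$ for all $N$. This fails if $1/4$ is replaced by any other number.

Once restrictions are nested, such closed forms are no longer available. With $P(A)=P(r)=1/2$ and $P(u)=1$, an individual belongs to $\forall u.(\neg A\sqcup\forall r.A)$ with probability

$$2^{-N}\sum_{k=0}^N\binom Nk2^{-k(N-k)}.\tag{1}$$

In general one gets alternating sums of this kind over many indices. An equality between two of them is an infinite list of arithmetic facts, and it is not clear that it must have a finite explanation.

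We prove that it always has one. After background in Section 2, Section 3 gives a finite normal form for these sums and shows that two sums agree for all $N$ exactly when their normal forms agree. Section 4 uses the normal form to find the complexity of uniqueness and equivalence, first for extensions of CR$\mathcal{ALC}$ and then for all of two-variable logic. It also shows that a stochastic block model with positive edge probabilities is determined by its clique probabilities.

## 2 Probabilistic description logics and domain size

Most work on relational probabilistic models either fixes $N$ or lets it tend to infinity. For given $N$, the complexity of inference is known for many languages [6, 7]. Weighted model counting takes time polynomial in $N$ for each sentence of two-variable logic [4, 20, 21], even with counting quantifiers [11]. For growing $N$ there are convergence laws [9]. Neither kind of result decides an identity at all sizes. Projectivity, characterized for two-variable Markov logic by Malhotra and Serafini [14], does concern all sizes, but it is a condition on the whole distribution and not on one query.

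The closest work is that of Svatoš et al. [19], who need to detect sentences with the same counting sequence. They note that the problem is hard and use sufficient conditions, among them isomorphism of the weighted graphs attached to the sentences. Our normal form refines that test into a complete one for two-variable logic. On the algebraic side, a twin-free weighted graph is determined by its homomorphism counts from *all* graphs [5, 12]. Varying $N$ supplies only the counts from *complete* graphs, so those theorems do not apply.

We now fix the language, following [7]. Concepts are built from concept names by Boolean operators and restrictions $\exists r.C$ and $\forall r.C$. In CR$\mathcal{HO}_r\mathcal I$, restrictions may also contain inverse roles $r^-$ and nominals $\{a\}$. A terminology is acyclic and contains:

- for each concept name $C$, a definition $C\equiv D$, an assessment $P(C)=\alpha$, or a pair $P(C|C')=\alpha'$, $P(C|\neg C')=\alpha''$;
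- for each role name $r$, an assessment $P(r)=\beta$ or, in CR$\mathcal{HO}_r\mathcal I$, a pair $P(r|s)=\beta'$, $P(r|\neg s)=\beta''$ with $s$ a role name.

All numbers are rationals in binary. On a domain of size $N$, the distribution $P_N$ is the product of the corresponding factors, one for each concept at each element and one for each role at each ordered pair. Distinct individual names denote distinct elements. We write $M$ for the number of names in the input and take $N\ge M$.

A *query* is $Q_N=P_N(A_0(a_0)|\mathcal A)$, where the Abox $\mathcal A$ is a set of concept assertions. It is *defined* at $N$ if $P_N(\mathcal A)>0$. We consider two decision problems.

- $\mathsf{UNQ}$: does a query have the same value at all $N$ where it is defined?
- $\mathsf{EQV}$: do two queries, possibly on different terminologies, agree at all $N$ where both are defined?

## 3 Weighted graphs and normal forms

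A *weighted graph* $H$ has a finite, possibly empty, vertex set $V$, complex vertex weights $w_i$, and a symmetric matrix of complex edge weights $q_{ij}$, diagonal included. With $[n]=\{1,\dots,n\}$, put

$$Z_H(n)=\sum_{\tau:[n]\to V}\ \prod_x w_{\tau(x)}\prod_{x<y}q_{\tau(x)\tau(y)},\qquad F_H(t)=\sum_{n\ge0}Z_H(n)\frac{t^n}{n!}.$$

For instance, Expression (1) is $Z_H(N)$ for $w_1=w_2=q_{12}=1/2$ and $q_{11}=q_{22}=1$.

Two operations clearly preserve $Z_H$. One deletes a vertex of weight zero. The other merges two vertices with equal rows of $q$ and adds their weights. Call $H$ *reduced* if neither operation applies. Any graph can be reduced in at most $|V|$ steps.

Our main theorem says that, for positive edge weights, these operations explain all linear identities. Its proof is in the Appendix.

**Theorem 1** *Let $H_1,\dots,H_m$ be pairwise nonisomorphic reduced weighted graphs. Suppose all their edge weights lie in a torsion-free subgroup of $\mathbb C^*$, such as the positive reals. Then $F_{H_1},\dots,F_{H_m}$ are linearly independent over $\mathbb C[t]$.*

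Vertex weights may be negative, which is needed to handle quantifiers. Torsion must be excluded: one vertex with $w=1$ and $q=-1$ gives $(-1)^{\binom n2}$, a combination of $i^n$ and $(-i)^n$. Zeros must be excluded too, since the path and the star on four vertices have the same number of cliques of each size. However, zeros can be removed by inclusion–exclusion, as follows.

Let $G$ have nonnegative edge weights. Call a pair $(K,S)$ of vertex sets *admissible* if $q_{ii}=0$ on $K$, $q_{ii}>0$ on $S$, and $q_{ij}>0$ for all distinct $i,j\in K\cup S$. Let $w(K)$ be the product of the weights of the vertices of $K$ and of the edges between distinct vertices of $K$. For $T\subseteq S$, obtain $G_{K,T}$ by restricting $G$ to $T$, multiplying each $w_i$ by $\prod_{j\in K}q_{ij}$, and reducing. The *normal form* of $G$ is

$$\mathrm{NF}(G)=\sum_{(K,S)\text{ admissible}}\ \sum_{T\subseteq S}(-1)^{|S\setminus T|}\,w(K)\,t^{|K|}\,G_{K,T},\tag{2}$$

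read as a formal combination of isomorphism classes with coefficients in $\mathbb C[t]$.

**Corollary 1** *Let $G$ and $G'$ have nonnegative edge weights. Then $Z_G(n)=Z_{G'}(n)$ for all $n$ if and only if $\mathrm{NF}(G)=\mathrm{NF}(G')$.*

*Proof.* A map $\tau$ of nonzero weight has image $K\cup S$ for an admissible pair, and uses each vertex of $K$ exactly once. Choosing the preimages of $K$ contributes $w(K)t^{|K|}$ to $F_G$, and the edges from $K$ rescale the other vertex weights. Inclusion–exclusion over $T$ forces the remaining elements to cover $S$. So replacing each $G_{K,T}$ in (2) by its series gives $F_G$. Each $G_{K,T}$ has positive edge weights, and Theorem 1 applies. □

## 4 Complexity of uniqueness and equivalence

Besides **EXP**, we use the class **C₌EXP**. A language is in **C₌EXP** if there are two nondeterministic exponential-time machines that have equally many accepting computations exactly on the words of the language.

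### 4.1 Description logics

We first express probabilities through weighted graphs. The use of element types, and of negative weights for existential quantifiers, is taken from lifted inference [20, 21]. The additional point here is that zeros can be removed at only exponential cost.

**Proposition 1** *Given a CR$\mathcal{HO}_r\mathcal I$ terminology and an Abox $\mathcal B$, one can compute in exponential time rationals $c_l$ and rational weighted graphs $G_l$ with positive edge weights such that $P_{M+n}(\mathcal B)=\sum_l c_lZ_{G_l}(n)$ for all $n\ge0$.*

*Proof.* Write each $\forall$ as $\neg\exists\neg$. A *type* consists of an identity (one of the $M$ names, or "unnamed"), a truth value for each concept name, and a tag $0$, $1$ or $1^*$ for each existential restriction. Tag $0$ guesses that the restriction is false, and the other two guess that it is true. A type thus gives a truth value to every subconcept.

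Let $v_i$ be the product of the factors of the concept names under type $i$, with a factor $-1$ for each tag $1^*$. Definitions give factors $0$ or $1$. Set $v_i=0$ if $i$ is named and contradicts $\mathcal B$.

For a restriction at an element, let $\nu$ be the indicator that it has no witness, with concepts evaluated by the types. The guess "false" is correct with indicator $\nu$, and the guess "true" with indicator $1-\nu$. Accordingly, tags $0$ and $1^*$ *forbid* witnesses, while tag $1$ requires nothing.

Let $\Phi_{ij}$ contain the role name $r$ if $i$ forbids witnesses of some $\exists r.C$ and $j$ satisfies $C$, or if $j$ forbids witnesses of some $\exists r^-.C$ and $i$ satisfies $C$. Let $\pi_{ij}$ be the probability that all roles in $\Phi_{ij}$ are false at a given ordered pair. Roles at different pairs are independent, so

$$P_N(\mathcal B)=\sum_\tau\ \prod_x v_{\tau(x)}\prod_{(x,y)}\pi_{\tau(x)\tau(y)}.\tag{3}$$

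Here $\tau$ gives each element a type with the right identity, and the pairs include those with $x=y$.

Next we locate the zeros of $\pi$. The role configurations of positive probability at a pair are defined by constraints on at most two roles each. They are therefore closed under coordinatewise majority of three. It follows that a minimal set $\Phi$ of roles that cannot all be false has at most two members. Otherwise, take configurations that falsify $\Phi\setminus\{r\}$ for three different $r\in\Phi$; their majority falsifies $\Phi$. Each zero of $\pi$ is thus caused by at most two restrictions. Hence $\{(i,j):\pi_{ij}=0\}$ is a union of polynomially many rectangles $X_k\times Y_k$.

Write $[X]$ for the indicator that the image of $\tau$ misses $X$. Multiplying each term of (3) by

$$\prod_k\big([X_k]+[Y_k]-[X_k\cup Y_k]\big)$$

changes nothing, as this product is $1$ on every nonzero term. Expanding it gives exponentially many signed sums. In each of them $\tau$ is confined to a set of types on which $\pi$ is positive.

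In each sum, fix the types $i_1,\dots,i_M$ of the named individuals; there are exponentially many choices. What remains is a constant times $Z_G(N-M)$, where $G$ has the permitted unnamed types as vertices and

$$q_{ij}=\pi_{ij}\pi_{ji},\qquad w_j=v_j\,\pi_{jj}\prod_{m=1}^M\pi_{i_mj}\pi_{ji_m}.\qquad\square$$

**Theorem 2** *$\mathsf{UNQ}$ and $\mathsf{EQV}$ are **EXP**-complete in every logic that contains CR$\mathcal{ALC}$ and is contained in CR$\mathcal{HO}_r\mathcal I$.*

*Proof.* Membership: Apply Proposition 1 to the numerator and denominator of a query, reduce the graphs, and collect isomorphic ones. Isomorphism of rational weighted graphs reduces in polynomial time to graph isomorphism. By Babai's theorem [2], the latter is decidable in time $\exp((\log v)^{O(1)})$ for $v$ vertices. Since $v$ is exponential in the input, the whole computation takes exponential time.

The query equals $\alpha$ wherever it is defined if and only if its numerator is $\alpha$ times its denominator for all $N\ge M$. By Theorem 1, this holds if and only if the two collected combinations are related in the same way. This decides $\mathsf{UNQ}$, and yields $\alpha$ if the query is ever defined.

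Two queries agree wherever both are defined if and only if the two cross products of numerators and denominators agree for all $N\ge M$. Now $Z_G(n)Z_{G'}(n)=Z_{G\times G'}(n)$, where $G\times G'$ has pairs as vertices and products as weights. So each cross product is again an exponentially long combination of graphs with positive edge weights. Reduce, collect and compare.

Hardness: It is **EXP**-hard to decide whether an $\mathcal{ALC}$ concept $D$ is satisfiable under an axiom $\top\sqsubseteq C$, and satisfiable instances have finite models [1, 15]. Give probability $1/2$ to all concept and role names in $C$ and $D$, and to a new concept name $X$. Add a new role $u$ with $P(u)=1$, and define

$$A\equiv D\sqcap\forall u.C\sqcap X\sqcap\exists u.\neg X.$$

The query $P_N(A(a))$ is zero for $N=1$. If the instance is unsatisfiable, it is zero for all $N$. Otherwise two disjoint copies of a finite model show that it is positive for some $N$. So unsatisfiability reduces both to $\mathsf{UNQ}$ and to equivalence with a query of value zero. □

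The tiling construction in [7] gives a query that is positive at a specified $N$ exactly when an exponentially large torus can be tiled. Comparing two queries at a single $N$, given in binary, is therefore **coNEXP**-hard. Unless **EXP** = **NEXP**, it is easier to compare them at all sizes than at one.

### 4.2 Two-variable logic

Let $\varphi$ be a first-order sentence with two variables, equality, and unary and binary relation symbols. Each symbol has one rational weight for true atoms and one for false atoms; for binary symbols we take these to be nonnegative. The weight of a structure is the product of the weights of its ground atoms. Let $W_\varphi(N)$ be the total weight of the models of $\varphi$ on $[N]$.

**Theorem 3** *Deciding whether $W_\varphi(N)=W_\psi(N)$ for all $N\ge1$ is **C₌EXP**-complete. It remains so when all weights are $1$.*

*Proof.* Membership: We build a graph $G_\varphi$ with $W_\varphi(N)=Z_{G_\varphi}(N)$ for $N\ge1$, as in [4, 21]. Use only existential quantifiers. Read each subformula $\exists y\,\chi$ as a property of $x$, and each $\exists x\,\chi$ as a property of $y$, even when that variable does not occur free. A type gives truth values to the atoms on one element, and gives a tag $0$, $1$ or $1^*$ to each such subformula, as in Proposition 1.

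The vertex weight of a type is the weight of its atoms, with a factor $-1$ for each tag $1^*$. It is set to zero if the type makes $\varphi$ false, or if the element is a forbidden witness for itself. The edge weight $q_{ij}$ is the total weight of those assignments to the atoms between two distinct elements, of types $i$ and $j$, under which neither is a forbidden witness for the other. These edge weights are nonnegative, and $G_\varphi$ is computable in exponential time.

By Corollary 1 we must test whether $\mathrm{NF}(G_\varphi)-\mathrm{NF}(G_\psi)$ vanishes. Before collection, this difference is $\sum_\theta c_\theta t^{m_\theta}H_\theta$, where $\theta$ names one of the two graphs and sets $K,S,T$. Each $\theta$ has exponential length, and its term is computable in exponential time. After multiplying by the product of all denominators in the two graphs, we may take the $c_\theta$ to be integers. If $b_{m,H}$ is the collected coefficient of $t^mH$, then

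$$\sum_{\theta,\theta':\,m_\theta=m_{\theta'}}c_\theta c_{\theta'}\,|\mathrm{Iso}(H_\theta,H_{\theta'})|=\sum_{m,H}|\mathrm{Aut}(H)|\,b_{m,H}^2 .$$

So the normal forms agree exactly when the left side is zero. Let one machine guess $\theta,\theta'$ with $m_\theta=m_{\theta'}$ and an isomorphism, and branch into $c_\theta c_{\theta'}$ accepting computations if this number is positive. Let the other do the same with $-c_\theta c_{\theta'}$. Their counts agree exactly when the left side is zero.

Hardness: We use the standard encoding of computations on a grid. Given two machines and an input, choose a polynomially bounded $\ell$ such that their computations fit in a $2^\ell\times2^\ell$ tableau. A machine idles deterministically after halting, and each head cell records the transition taken.

Use $2\ell$ unary symbols to give each element an address. With two variables, say that equal addresses imply equal elements, and that the successor modulo $4^\ell$ of each element's address occurs. Then every address occurs exactly once. Further unary symbols record the $2\times3$ window of the tableau at that address, with a special symbol outside the grid. Require that windows be legal, that overlapping windows agree, that the first row be initial, and that the last row be accepting. Each condition concerns at most two elements and has polynomial length.

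For each machine, the resulting sentence has $(4^\ell)!$ models per accepting computation at $N=4^\ell$, and no models of other sizes. □

### 4.3 Identifiability

Theorem 1 has two immediate consequences outside logic.

**Corollary 2** *(a) Among stochastic block models with finitely many blocks and positive edge probabilities, a model is determined by the probabilities that $n$ given vertices form a clique, for $n\ge1$, up to reduction and renaming of blocks.*

*(b) Among jointly Gaussian vectors $(X_1,\dots,X_k)$ in which no two coordinates differ by a constant, the moments of $\sum_ie^{X_i}$ determine $k$ and the joint law, up to the order of the coordinates.*

*Proof.* In (a) the clique probabilities are $Z_H(n)$, with block probabilities as vertex weights. In (b) the moments are $Z_H(n)$ for $w_i=E[e^{X_i}]$ and $q_{ij}=\exp\mathrm{Cov}(X_i,X_j)$. This graph is reduced, since equal rows would give $\mathrm{Var}(X_i-X_j)=0$. □

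Part (a) contrasts with a theorem of Shapira and Tyomkyn [17]: for every $0<\alpha<1$, some complete multipartite graphon with infinitely many parts has the clique probabilities $\alpha^{\binom n2}$ of the one-block model.

## 5 Conclusion

We have characterized when two sentences of two-variable logic have the same weighted model count at every domain size. The characterization gives the exact complexity of that problem, and of uniqueness and equivalence of queries over unconstrained domains in CR$\mathcal{HO}_r\mathcal I$. The algorithms use only rational arithmetic and isomorphism tests; number theory is needed only to prove them complete.

Two features of [7] are not covered. Qualified number restrictions bring in sequences such as $N^N$, which the normal form does not describe. Interval-valued assessments add an optimization at each $N$. We also give no explicit bound on the first size at which two inequivalent queries differ.

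## A Proof of Theorem 1

The plan is to show that a linear relation can be differentiated along a homomorphism $\lambda$ defined on the edge weights. This lets us separate vertices by the values of $\lambda$, and then pass to a relation with edge weights in $\ker\lambda$.

Several ingredients are classical. Lemma 3 uses Fermat quotients, the exponential formula [18], and the principle that growth on a disc separates solutions of $p$-adic differential equations [10]. The bracket is a formal version of the *carré du champ* [3]. Lemma 5 is Prony's method; the recovery of blocks from star counts appears in [8, 13].

### A.1 Functionals and reduction modulo primes

Let $L\subset\mathbb C$ be the algebraic closure of the field generated by the weights and coefficients in a supposed relation. Throughout, $\Gamma$ is a finitely generated torsion-free subgroup of $L^*$. "Almost all" means all but finitely many.

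For a graph $H$ with edge weights in $\Gamma$, and for $a,b\in\mathbb N^V$, put

$$q(a)=\prod_{i<j}q_{ij}^{a_ia_j}\prod_iq_{ii}^{\binom{a_i}2},\qquad q(a,b)=\prod_{i,j}q_{ij}^{a_ib_j}.$$

Then $q(a+b)=q(a)q(b)q(a,b)$. Define a linear functional on polynomials in variables $u_i$, $i\in V$, by $E_H[u^a]=w^aq(a)$. Thus $Z_H(n)=E_H[(\sum_iu_i)^n]$.

With $V$ and $q$ fixed, write $[w]$ for the graph with vertex weights $w$, and $q_i$ for row $i$ of $q$. Set

$$u_i\cdot[w]=w_i\,[wq_i],$$

where $wq_i$ is the coordinatewise product. These operators commute, so polynomials act on formal combinations of graphs. Checking on monomials, with $E$ extended linearly, gives

$$E_{g\cdot H}[f]=E_H[gf].\tag{4}$$

A *system* is a finite list of graphs $H_l$, with vertex weights in $L$ and edge weights in $\Gamma$, together with coefficients $c_l\in L$. Its ring $R$ is the direct product of their polynomial rings over $L$. Its functional is $\mathbb E[f]=\sum_lc_lE_{H_l}[f_l]$. By (4), for $g\in R$ the map $f\mapsto\mathbb E[gf]$ is the functional of another system. That system consists of copies of the $H_l$ with new vertex weights, and $f_l$ is repeated on each copy.

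For a prime $p$, let $O_p$ be the ring of Witt vectors of $\overline{\mathbb F}_p$ [16]. It is a complete discrete valuation ring of characteristic zero, with maximal ideal $(p)$ and residue field $\overline{\mathbb F}_p$. It contains all roots of unity of order prime to $p$. Every unit factors uniquely as $\gamma=\omega(\gamma)\langle\gamma\rangle$, where $\omega(\gamma)$ is such a root and $\langle\gamma\rangle\equiv1\pmod p$. Let $K_p$ be its fraction field, with $|p|=1/p$.

**Lemma 1** *There are embeddings $L\to\overline{K_p}$ under which each element of $L$ lies in $O_p$ for almost all $p$.*

*Proof.* Let $z$ be a transcendence basis of $L$, which is finite, and enumerate the nonzero polynomials in $\mathbb Z[z]$. For each $p$, choose a point over $\overline{\mathbb F}_p$ where none of the first $p$ polynomials vanishes, ignoring those that are zero modulo $p$. Residue classes in $O_p$ are uncountable, so the point lifts to algebraically independent elements. Send $z$ to these and extend the embedding to $L$.

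Each nonzero element of $\mathbb Q(z)$ is then a unit for almost all $p$. So for almost all $p$, the minimal polynomial over $\mathbb Q(z)$ of a given element of $L$ has coefficients in $O_p$ and unit discriminant. It splits in $O_p$ by Hensel's lemma. □

Fix these embeddings. Applying the lemma to inverses shows that an element of $L$ that vanishes modulo almost all $p$ is zero.

Given a system, take $p$ odd and large enough that its data lie in $O_p$ and $\Gamma$ consists of units. The function $a\mapsto\omega(q(a))$ has period $2|\omega(\Gamma)|$ in each coordinate, and this period is prime to $p$. By Fourier inversion, the function is an $O_p$-combination of characters $a\mapsto\zeta^a$, where $\zeta$ is a vector of roots of unity. Hence there is a finite decomposition

$$\mathbb E=\sum_\nu\kappa_\nu E_\nu,\qquad E_\nu[u^a]=x_\nu^a\,\langle q(a)\rangle,\qquad\kappa_\nu\in O_p.\tag{5}$$

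Here $\nu=(l,\zeta)$, the functional $E_\nu$ reads component $l$, and $x_\nu=w\zeta$ for the vertex weights $w$ of $H_l$. For $f$ with coefficients in $O_p$ it follows that

$$\mathbb E[f]\equiv\sum_\nu\kappa_\nu f(x_\nu)\pmod p.\tag{6}$$

**Lemma 2** *Let $\mathbb E_0,\dots,\mathbb E_k$ be functionals of systems, and let $f_m$ be in the ring of $\mathbb E_m$. If*

$$\sum_{m=0}^k n(n-1)\cdots(n-m+1)\,\mathbb E_m[f_m^{\,n-m}]=0$$

*for all large $n$, then $\mathbb E_m[f_m^n]=0$ for all $m$ and all $n\ge1$.*

*Proof.* Take a large prime $p>k$. By (6), the sequences $\mathbb E_m[f_m^n]$, $n\ge1$, are periodic modulo $p$ with a common period $T$ prime to $p$. Fix $n$ modulo $T$ and let large $n$ run through all residues modulo $p$. The falling factorials of degree at most $k$ are linearly independent functions on $\mathbb F_p$, so each sequence vanishes modulo $p$. This holds for almost all $p$. □

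### A.2 Differentiating a relation

For a homomorphism $\lambda:\Gamma\to(L,+)$, define a symmetric bilinear bracket on each component of $R$ by

$$\{f,g\}=\sum_{i,j}\lambda(q_{ij})\,(\partial_if)(\partial_jg),\qquad\partial_i=u_i\frac{\partial}{\partial u_i}.$$

On monomials, $\{u^a,u^b\}=\lambda(q(a,b))\,u^{a+b}$.

**Lemma 3** *If $\Gamma\ne\{1\}$, there is a nonzero $\lambda$ with the following property. In every system, if $\mathbb E[f^n]=0$ for all $n\ge0$, then $\mathbb E[\{f,f\}^k]=0$ for all $k\ge0$.*

*Proof.* We first choose $\lambda$. Take $p$ large. As $\Gamma$ is torsion-free, $\langle\gamma\rangle\ne1$ for every $\gamma\ne1$ in $\Gamma$. So there is a largest power $h$ of $p$ dividing all the numbers $\langle\gamma\rangle-1$, and $p$ divides $h$. Then

$$\lambda_p(\gamma)=\frac{\langle\gamma\rangle-1}{h}\bmod p$$

is a nonzero homomorphism $\Gamma\to(\overline{\mathbb F}_p,+)$.

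Identify each homomorphism with its vector of values on a basis of $\Gamma$. Consider the homogeneous polynomials over $L$ whose reductions vanish at $\lambda_p$ for almost all $p$. They are the homogeneous elements of an ideal $J$. This ideal cannot contain a power of every variable, because $\lambda_p\ne0$. By the Nullstellensatz it has a nonzero zero over $L$, which we take as $\lambda$.

The quantity $\mathbb E[\{f,f\}^k]$ is a homogeneous polynomial in the homomorphism that defines the bracket. It suffices to show that this polynomial is in $J$. So fix a large $p\ge5$, and let $\sigma_\nu\in\overline{\mathbb F}_p$ be the value of $\{f,f\}$ at $x_\nu$, computed modulo $p$ with $\lambda_p$. By (6), we must prove

$$\sum_\nu\kappa_\nu\sigma_\nu^k=0\quad\text{in }\overline{\mathbb F}_p.\tag{7}$$

Put $F_\nu(t)=\sum_nE_\nu[f^n]\,t^n/n!$. The hypothesis and (5) give $\sum_\nu\kappa_\nu F_\nu=0$. Write the component of $f$ read by $E_\nu$ as $\sum_af_au^a$, and let $v_a=f_ax_\nu^a\langle q(a)\rangle$. Then

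$$E_\nu[f^n]=\sum_{a_1,\dots,a_n}\ \prod_iv_{a_i}\prod_{i<j}\langle q(a_i,a_j)\rangle .$$

Write each factor of the last product as $1+\varepsilon_{ij}$ with $\varepsilon_{ij}\in hO_p$, and expand into a sum over graphs on $[n]$. The contribution of a graph factors over its connected components. By the exponential formula,

$$F_\nu(t)=\exp\sum_{m\ge1}C_{\nu,m}\frac{t^m}{m!},$$

where $C_{\nu,m}$ is the contribution of the connected graphs on $[m]$. Each of these has at least $m-1$ edges, so $C_{\nu,m}\in h^{m-1}O_p$. Also $C_{\nu,2}=\sum_{a,b}v_av_b(\langle q(a,b)\rangle-1)$, so $C_{\nu,2}/h$ reduces to $\sigma_\nu$.

Let $\rho=|h|^{-2/3}$. Let $\mathcal T$ be the ring of series $\sum b_mt^m$ over $K_p$ with $|b_m|\rho^m\to0$. The Gauss norm $\|\sum b_mt^m\|=\max_m|b_m|\rho^m$ is multiplicative, so it extends to the fraction field $\mathcal M\subset K_p((t))$. On $\mathcal T$ we have $\|g'\|\le\|g\|/\rho$. Consequently

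$$\|g'/g\|\le1/\rho\quad\text{for every nonzero }g\in\mathcal M.\tag{8}$$

The series $F_\nu'/F_\nu=\sum_{m\ge0}C_{\nu,m+1}t^m/m!$ lies in $\mathcal T$. Indeed, since $|h|\le1/p$ and $p\ge5$,

$$|C_{\nu,m+1}/m!|\,\rho^m\le\big(|h|^{1/3}p^{1/(p-1)}\big)^m\longrightarrow0 .$$

Call $\nu$ and $\nu'$ *similar* if $F_\nu/F_{\nu'}\in\mathcal M$. Pairwise dissimilar series are linearly independent over $\mathcal M$. To see this, take a shortest relation $\sum_iG_i=0$ among nonzero $\mathcal M$-multiples of them. Differentiating gives $\sum_i(G_i'/G_i)G_i=0$, again with coefficients in $\mathcal M$. Minimality forces all the $G_i'/G_i$ to be equal. The ratios of the $G_i$ are then constant, a contradiction.

It follows that $\sum\kappa_\nu F_\nu$ vanishes over each similarity class. Setting $t=0$, we find that $\sum\kappa_\nu$ vanishes over each class.

If $\nu$ and $\nu'$ are similar, apply (8) to $g=F_\nu/F_{\nu'}$. The coefficient of $t$ in $g'/g$ is $C_{\nu,2}-C_{\nu',2}$, so

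$$|C_{\nu,2}-C_{\nu',2}|\le\rho^{-2}=|h|^{4/3}<|h|.$$

Thus $\sigma_\nu=\sigma_{\nu'}$. Summing class by class proves (7). □

From now on the bracket uses this $\lambda$. Put $\nabla_ig=\sum_j\lambda(q_{ij})\partial_jg$ and

$$T_m(f;g_1,\dots,g_m)=\sum_{i_1,\dots,i_m}(\partial_{i_1}\cdots\partial_{i_m}f)\,\nabla_{i_1}g_1\cdots\nabla_{i_m}g_m .$$

**Lemma 4** *If $\mathbb E$ vanishes on a unital subalgebra of $R$, it vanishes on a subalgebra $\mathcal S$ that contains the given one and is closed under the bracket and under every $T_m$.*

*Proof.* By Zorn's lemma, extend the subalgebra to a maximal one $\mathcal S$ on which $\mathbb E$ vanishes. For $f,g\in\mathcal S$ we have $\mathbb E[gf^n]=0$ for all $n\ge0$. Lemma 3, applied to the functional $\mathbb E[g\,\cdot\,]$, gives $\mathbb E[g\{f,f\}^k]=0$ for all $k$. By maximality $\{f,f\}\in\mathcal S$. Polarization gives closure under the bracket, which is $T_1$.

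The derivations $\partial_i$ commute, so $\{\nabla_ig,g\}=\frac12\nabla_i\{g,g\}$. The product rule then gives

$$\{T_m(f;g,\dots,g),g\}=T_{m+1}(f;g,\dots,g)+\tfrac m2\,T_m(f;g,\dots,g,\{g,g\}).$$

Since $T_{m+1}$ is symmetric and multilinear in its last $m+1$ arguments, closure under $T_m$ implies closure under $T_{m+1}$ by polarization. □

### A.3 Separating vertices

**Lemma 5** *Let $U_1,\dots,U_k,d_1,\dots,d_k$ be indeterminates, and put $\mu_m=\sum_aU_ad_a^m$. There is a polynomial*

$$\Theta=\Big(\prod_aU_a\Big)^{\alpha}\prod_{a<b}(d_a-d_b)^{2\beta},\qquad\alpha,\beta\ge1,$$

*such that, for every symmetric $\Psi\in\mathbb Q[U_1,\dots,U_k]$, we have $\Theta^e\Psi\in\mathbb Q[\mu_0,\mu_1,\dots]$ for all large $e$.*

*Proof.* Let $B=\mathbb Q[\mu_0,\mu_1,\dots]$ and $\delta=\prod_{a<b}(d_a-d_b)^2$. By the Vandermonde formula, $\Delta=\det(\mu_{a+b})_{0\le a,b<k}$ equals $\delta\prod_aU_a$. The coefficients of the monic polynomial $\pi(T)=\prod_a(T-d_a)=\sum_b\pi_bT^b$ satisfy $\sum_b\pi_b\mu_{a+b}=0$ for $0\le a<k$. By Cramer's rule they lie in $B[1/\Delta]$, and hence so does $\delta$.

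Choose $m$ with $\Delta^m\delta\in B$, and put $\Theta=\Delta^{m+1}\delta$. Both $\Delta$ and $\delta$ are units of $B'=B[1/\Theta]$. The polynomial

$$\eta(T)=\sum_aU_a\,\frac{\pi(T)-\pi(d_a)}{T-d_a}=\sum_b\pi_b\sum_{j<b}\mu_jT^{b-1-j}$$

lies in $B'[T]$, and $\eta(d_a)=U_a\pi'(d_a)$. The resultant of $\pi$ and $\pi'$ is $\pm\delta$, so $\pi'$ is invertible modulo $\pi$ in $B'[T]$. Thus a single polynomial $\chi\in B'[T]$ satisfies $U_a=\chi(d_a)$ for all $a$. So $\Psi$ is a symmetric polynomial in the $d_a$ with coefficients in $B'$, and lies in $B'$. □

The induction needs colors. An *$s$-colored graph* is a weighted graph with a surjection $\mathrm{col}:V\to[s]$, where $s\ge1$. Isomorphisms must preserve colors. The graph is *reduced* if its vertex weights are nonzero and distinct vertices of the same color have distinct rows. Put $X_c=\sum_{\mathrm{col}(i)=c}u_i$.

A *relation over $\Gamma$* is a nonzero formal $L$-combination $\xi=\sum_lc_lH_l$ of isomorphism classes of reduced $s$-colored graphs, with vertex weights in $L$ and edge weights in $\Gamma$, such that for some $n_0$,

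$$\sum_lc_lE_{H_l}[X_1^{n_1}\cdots X_s^{n_s}]=0\quad\text{whenever all }n_c\ge n_0 .$$

**Proposition 2** *There is no relation over $\Gamma$, for any number of colors.*

*Proof.* We use induction on the rank of $\Gamma$. If $\Gamma=\{1\}$, a reduced graph has one vertex of each color and contributes $\prod_cw_c^{n_c}$. Distinct graphs give distinct characters of $\mathbb N^s$. These are linearly independent, also after a shift by $n_0$.

Now let $\xi$ be a relation over $\Gamma\ne\{1\}$, and take $\lambda$ from Lemma 3. We construct a relation over $\ker\lambda$, which has smaller rank.

*Step 1: blocks.* Put two vertices in the same *block* if they have the same color and the same row in the matrix $(\lambda(q_{ij}))$. Choose a graph of $\xi$ with the largest total number of blocks, and let $k_c$ be its number of blocks of color $c$. Call a graph *full* if it has exactly $k_c$ blocks of each color $c$. Any other graph of $\xi$ has fewer than $k_c$ blocks of some color $c$.

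Let $L_0$ be the field generated by the vertex weights, $\Gamma$ and $\lambda(\Gamma)$. It is finitely generated, so $L$ has infinite degree over it. Choose $y_1,\dots,y_s\in L$ linearly independent over $L_0$, and put $g=\sum_cy_cX_c$. For a block $B$ and any $i\in B$, define

$$U_B=\sum_{j\in B}u_j,\qquad d_B=\nabla_ig=\sum_j\lambda(q_{ij})\,y_{\mathrm{col}(j)}\,u_j .$$

The functional $\mathbb E[(X_1\cdots X_s)^{n_0}\,\cdot\,]$ vanishes on $L[X_1,\dots,X_s]$. It therefore vanishes on an algebra $\mathcal S$ as in Lemma 4, and $\mathcal S$ contains

$$T_m(X_c;g,\dots,g)=\sum_{B\text{ of color }c}U_B\,d_B^m\qquad(m\ge0).\tag{9}$$

*Step 2: one exponent per block.* Take arbitrary integers $n_{c,a}\ge0$ for $c\in[s]$ and $a\in[k_c]$. On a full graph put

$$\Psi=\prod_c\ \sum_\sigma\ \prod_{a\in[k_c]}U_{\sigma(a)}^{\,n_{c,a}},$$

where $\sigma$ ranges over the numberings of the blocks of color $c$. Let $\Theta$ be the product over the colors of the polynomials of Lemma 5, evaluated at the $U_B$ and $d_B$.

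For large $e$, Lemma 5 expresses $\Theta^e\Psi$ as a product over $c$ of polynomials in the sums (9). The same product is zero on every graph of $\xi$ that is not full. Indeed, for a color with too few blocks, the identity of Lemma 5 applies with the missing $U_a$ set to zero.

So $\mathcal S$ contains the element that is $\Theta^e\Psi$ on full graphs and zero on the others. The functional of Step 1 vanishes on it for all large $e$. By (4) and Lemma 2 with $k=0$, it also vanishes for $e=1$. With $D=(X_1\cdots X_s)^{n_0}\Theta$, which does not depend on the $n_{c,a}$, we obtain

$$E_{\xi'}[\Psi]=0,\qquad\text{where }\xi'=\sum_{l\text{ full}}c_l\,D\cdot H_l.\tag{10}$$

All graphs of $\xi'$ are reduced and full.

*Step 3: $\xi'$ is nonzero.* Call $(V,\mathrm{col},q)$ the *frame* of a graph, and fix the frame of a full graph of $\xi$. Send a graph with vertex weights $w$ to $\sum_\theta[w\circ\theta]$, where $\theta$ ranges over the isomorphisms from the fixed frame to the frame of that graph. This defines a linear map into the vector space with basis $\{[w]:w\in(L_0^*)^V\}$.

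Nonisomorphic graphs give disjoint sets of basis elements, so the image of $\xi$ is nonzero. The polynomial $D$ depends only on the frame and is preserved by isomorphisms of frames. Hence the image of $\xi'$ is $D$ times the image of $\xi$. It suffices to show that $D$ acts injectively on this space.

Up to a nonzero scalar, each factor $X_c$, $U_B$ or $d_B-d_{B'}$ of $D$ has the form $\sum_i\alpha_iy_{\mathrm{col}(i)}u_i$ with $0\ne\alpha\in L_0^V$. Such a factor sends $[w]$ to

$$\sum_{v\in\Gamma^V}\Big(\sum_{i:\,q_i=v}\alpha_iy_{\mathrm{col}(i)}w_i\Big)[wv].$$

Vertices with the same row have different colors. By the choice of the $y_c$, the coefficient of $[wv]$ is nonzero exactly when $\alpha_i\ne0$ for some $i$ with $q_i=v$. So the set of such $v$ is nonempty and independent of $w$.

Order the free abelian group $\Gamma^V$ lexicographically, and carry this order to each of its cosets. Given a nonzero combination, take the largest $w$ occurring in it within one coset, and the largest $v$ in the set just described. Then $[wv]$ arises exactly once in the image, with a nonzero coefficient. This proves injectivity.

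*Step 4: lowering the rank.* Replace each graph of $\xi'$ by the sum of all its recolorings in which the blocks of color $c$ receive the new colors $(c,1),\dots,(c,k_c)$ bijectively. The result $\xi''$ is nonzero, since forgetting the numbering gives $(\prod_ck_c!)\,\xi'$. Its graphs are reduced, and by (10) it is a relation with $n_0=0$.

From here on, $c$ and $c'$ denote the new colors. In each graph of $\xi''$, the value $\lambda(q_{ij})$ depends only on the colors of $i$ and $j$. Call the resulting matrix $A$; it may vary with the graph. We have $\{X_c,X_{c'}\}=A_{cc'}X_cX_{c'}$.

Apply Lemma 4 to $\xi''$ and the algebra generated by the $X_c$, and put $Y=\prod_cX_c^2$. The resulting algebra contains $Y$ and every $A_{cc'}Y$. So it contains $\phi(A)Y^e$ for each polynomial $\phi$ of degree at most $e$ in the entries of $A$. Choose $\phi$ to be $1$ on one matrix that occurs and $0$ on the others. This shows that the terms of $\xi''$ with that one matrix $A$ form a relation, with $n_0=2e$.

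Choose $\gamma_{cc'}=\gamma_{c'c}\in\Gamma$ with $\lambda(\gamma_{cc'})=A_{cc'}$. In every graph of this last relation, divide $q_{ij}$ by $\gamma_{\mathrm{col}(i)\mathrm{col}(j)}$. The graphs remain reduced and pairwise nonisomorphic. Each value $E_H[\prod_cX_c^{n_c}]$ is multiplied by a nonzero factor that does not depend on $H$. We obtain a relation over $\ker\lambda$, contrary to the induction hypothesis. □

*Proof of Theorem 1.* Suppose that $\sum_mt^m\sum_lc_{m,l}F_{H_l}=0$, and let $\Gamma$ be the group generated by the edge weights. The coefficient of $t^n/n!$ gives, for large $n$,

$$\sum_m n(n-1)\cdots(n-m+1)\sum_lc_{m,l}Z_{H_l}(n-m)=0 .$$

By Lemma 2, $\sum_lc_{m,l}Z_{H_l}(n)=0$ for each $m$ and all $n\ge1$. Proposition 2 with one color gives $c_{m,l}=0$ for every nonempty $H_l$. Only the empty graph can remain. Its series is $1$, so its coefficients vanish too. □
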